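# Dimension bounds for conic reformulations of stochastic dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** With finitely many scenarios, a second order stochastic dominance constraint is equivalent to a system of linear constraints. We study exact reformulations at order $k$. They may use auxiliary variables, linear matrix inequalities, and a finite library of further convex cones definable in an o-minimal structure.

If dominance is imposed on a compact interval, one semialgebraic cone of dimension $2\lceil k/2\rceil$ gives reformulations of size $O(kn^2)$ for $n$ scenarios. For $k\ge5$ this dimension is optimal: with any library of smaller cones, the size is unbounded already for $n=k+1$.

For $k\ge8$ there is an obstruction for individual instances. If the benchmark has an atom in the interior of the interval and at least $k$ smaller atoms, then every reformulation, whatever its size, needs a library cone of dimension at least $2\lfloor k/4\rfloor+2$. In particular, semidefinite, exponential and power cones together cannot describe such a constraint.

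**Key words.** higher order stochastic dominance, conic reformulation, spectrahedral shadow, empirical approximation

## 1. Introduction and contents

Dentcheva and Römisch [4] study the model

$$\min\{f(x): x\in D,\ F^{(k)}_{G(x,\xi)}(\eta)\le F^{(k)}_Y(\eta)\ \ \forall\eta\in I\}.\tag{1.1}$$

Here $f$ and $D$ are convex, $G$ is concave in $x$, $I$ is a compact interval, $k\ge 2$, and $F_X^{(k)}(\eta)=\mathbb E(\eta-X)_+^{k-1}/(k-1)!$. Throughout we put $r=k-1$.

Suppose there are $n$ scenarios $(\xi_i,y_i)$ with probabilities $p_i>0$. After introducing split variables $X_i\le G(x,\xi_i)$, the dominance constraint requires $X$ to lie in the convex semialgebraic set

$$K=\Big\{X\in\mathbb R^n:\ \sum_i p_i(\eta-X_i)_+^r\le q(\eta)\ \ \forall \eta\in I\Big\},\qquad q(\eta)=\sum_ip_i(\eta-y_i)_+^r.\tag{1.2}$$

The stability and limit theorems of [4] cover all orders $k\ge2$. The reduction to linear constraints recalled there, due to Dentcheva and Ruszczyński [5] (see also [12]), covers only $k=2$. We ask how far this reduction extends if linear constraints are replaced by conic ones.

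Several finite descriptions are known at higher orders. Post and Kopa [14] treat third order dominance through a sufficient condition expressed by quadratic constraints. Fang and Post [7] give finite systems for testing optimality and efficiency, which are exact up to orders four and five, respectively. Lakshmanan, Pichler and Kopa [11] reduce dominance to finitely many test points, but these points depend on the decision.

General lower bounds for conic reformulations are mainly of two kinds. Scheiderer [16] found convex semialgebraic sets without any semidefinite reformulation, and further examples appear in [2, 13]. These results admit no additional cones. The bounds of Fawzi [8], Averkov [1] and Saunderson [15] apply to products of small cones, but do not admit matrix inequalities of arbitrary order. Our lower bounds allow both at once.

The contents are as follows.

1. Section 2 defines libraries of cones and the associated formulations.
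2. Section 3 constructs, for compact $I$, a formulation with one cone of dimension $2\lceil k/2\rceil$.
3. Sections 4 and 5 develop an obstruction and locate it in $K$.
4. Section 6 proves the two lower bounds stated in the abstract. They also hold for $I=\mathbb R$.
5. Section 7 applies them to (1.1) and to empirical approximations.

## 2. Conic reformulations

A *library* is a finite set $\mathcal C$ of closed convex cones, all definable in one o-minimal expansion of the real field. We write $\dim\mathcal C$ for the largest dimension of its members, and put $\dim\emptyset=0$. By Wilkie's theorem [17], a library may combine semialgebraic cones with the three-dimensional exponential and power cones.

A *$\mathcal C$-formulation* of $K$ is a representation

$$K=\{X:\ \exists w\ \text{ with }\ A_0(X,w)\succeq0,\ \ A_j(X,w)\in C_j\ \ (j=1,\dots,J)\},\tag{2.1}$$

where the $A_j$ are affine maps, $A_0$ takes values in the symmetric matrices, and $C_j\in\mathcal C$. Its *size* is $J$ plus the order of $A_0$. Any finite number of linear, second order cone and semidefinite constraints can be collected in $A_0$.

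We use the following standard facts [6].

- **(O1)** Sets described by first order formulas in definable data are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- **(O2)** A definable function of one variable has one-sided limits in $[-\infty,\infty]$. For each $m$, it is $C^m$ outside a finite set.
- **(O3)** A definable family of nonempty sets has a definable selection.

The next lemma is a version of the factorization theorem of Yannakakis [18] and of Gouveia, Parrilo and Thomas [9].

**Lemma 2.1.** *Let $S\neq\emptyset$ be the set of pairs $(X,w)$ satisfying the constraints in (2.1), and let $\ell$ be affine and nonnegative on $K$. There are $c\ge0$, $Z\succeq0$ and vectors $z_j$ such that, on $S$,*

$$\ell(X)=c+\operatorname{tr}\big(ZA_0(X,w)\big)+\sum_{j=1}^J\langle z_j,A_j(X,w)\rangle,$$

*and every summand is nonnegative on $S$.*

*Proof.* Let $C_0$ be the semidefinite cone, and take $\bar s$ in the relative interior of $S$. Let $D_j$ be the face of $C_j$ whose relative interior contains $A_j(\bar s)$. Then $A_j(S)\subset D_j$. Hence $S$ is also described by the constraints $A_j\in D_j$, and these satisfy the relative interior condition at $\bar s$.

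Conic duality gives multipliers in the dual cones of the $D_j$ for which the identity holds with $c=\inf_K\ell$. The face $D_0$ consists of the positive semidefinite matrices with range in a fixed subspace. Compressing the first multiplier to this subspace gives $Z\succeq0$. ∎

## 3. A reformulation with one additional cone

Let $\mathcal P_r$ be the space of polynomials of degree at most $r$, and let $\mathcal P^+$ be the cone of those that are nonnegative on $[0,1]$. Put $\mathcal P^0=\mathcal P_r$ for even $r$, and $\mathcal P^0=\{W\in\mathcal P_r:W(0)=0\}$ for odd $r$.

Define $\Gamma_k$ as the closure of the set of $(\zeta,W)\in\mathbb R\times\mathcal P^0$ with $W(1)>0$ and

$$W(\eta)\ \ge\ W(1)\Big(\eta-\frac{(1-\eta)\zeta}{W(1)}\Big)_+^r\qquad(\forall\eta\in[0,1]).\tag{3.1}$$

The right-hand side is the perspective of a convex function of $\zeta$. Thus $\Gamma_k$ is a closed convex semialgebraic cone in a space of dimension $2\lfloor r/2\rfloor+2=2\lceil k/2\rceil$.

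Fix $B>0$. For a real number $X$, let $\mathcal N(X)$ be the set of polynomials

$$W(\eta)=W_1(\eta)+\int(\eta-t)^r\,\mu_0(dt)$$

obtained from nonnegative measures $\mu_0$ on $[-B,0]$ and $\mu_1$ on $[0,1]$ under the following conditions: $\mu_0+\mu_1$ is a probability measure with mean at most $X$, and

$$W_1(1)=\int(1-t)^r\mu_1(dt),\qquad \Big(\int t(1-t)^{r-1}\mu_1(dt),\ W_1\Big)\in\Gamma_k .$$

The set $\mathcal N(X)$ is convex. It is closed because the measures range over a weakly compact set.

**Lemma 3.1.** *Every $W\in\mathcal N(X)$ satisfies $W(\eta)\ge(\eta-X)_+^r$ on $[0,1]$.*

*Proof.* Let $\mu_1$ have mass $m$ and barycenter $\tau$. By Jensen's inequality it suffices to show that $W_1(\eta)\ge m(\eta-\tau)_+^r$. If $m=0$ or $\tau=1$, this follows from $W_1\ge0$.

Otherwise put $v=W_1(1)$ and $\zeta=\int t(1-t)^{r-1}d\mu_1$. Jensen's inequality gives $v\ge m(1-\tau)^r$. Chebyshev's inequality for oppositely monotone functions gives

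$$\zeta\le\tau\int(1-t)^{r-1}d\mu_1=\tau(v+\zeta),$$

so $\zeta/v\le\tau/(1-\tau)$. Inserting both bounds into (3.1) proves the claim. ∎

For the converse we use the classical upper principal representation [10, Chapter II]. A linear functional $L$ on $\mathcal P_r$ that is positive on $\mathcal P^+\setminus\{0\}$ has the form

$$L(W)=\sum_j c_jW(t_j),\qquad c_j>0.\tag{3.2}$$

The nodes are $\lfloor r/2\rfloor$ points of $(0,1)$, the point $1$, and, for odd $r$, the point $0$. The interpolation argument below is that of Markov and Krein [10, Chapter III].

**Lemma 3.2.** *Let $X_i\ge-B$ for all $i$, and let $Q\in\mathcal P_r$ satisfy $Q\ge\sum_ip_i(\cdot-X_i)_+^r$ on $[0,1]$. Then*

$$Q\in\sum_ip_i\mathcal N(X_i)+\mathcal P^+ .$$

*Proof.* We first show that, for any nodes as in (3.2) and any $X\ge -B$, some $W\in\mathcal N(X)$ agrees with $\varphi=(\cdot-X)_+^r$ at the nodes. For $X\le0$ take $\mu_0=\delta_X$ and $W_1=0$. For $X\ge1$ take $\mu_1=\delta_1$ and $W=0$.

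For $0<X<1$, let $W\in\mathcal P_r$ interpolate $\varphi$ at the nodes, with the interior nodes counted twice. The node polynomial has degree $r+1$ and is nonpositive on $[0,1]$. The divided differences of $\varphi$ of order $r+1$ are nonnegative, since $\varphi^{(r)}$ is nondecreasing. Hence $W\ge\varphi$ on $[0,1]$. Moreover $W\in\mathcal P^0$ and $W(1)=(1-X)^r$. Thus (3.1) holds with $\zeta=X(1-X)^{r-1}$, and $\mu_1=\delta_X$ shows that $W\in\mathcal N(X)$.

The sum in the assertion is convex. It is closed because its summands are closed subsets of the pointed cone $\mathcal P^+$. If it does not contain $Q$, there is a linear functional $L$ whose infimum over the sum exceeds $L(Q)$. Necessarily $L\ge0$ on $\mathcal P^+$.

Adding a small positive multiple of $\int_0^1$ preserves the strict separation, so we may assume (3.2). Choose $W_i\in\mathcal N(X_i)$ as above for these nodes. Then $L(Q)\ge L(\sum_ip_iW_i)$, a contradiction. ∎

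**Theorem 3.3.** *Let $k\ge2$ and let $I$ be a compact interval of positive length. Every set (1.2) has a $\{\Gamma_k\}$-formulation of size $O(kn^2)$.*

*Proof.* The benchmark values divide $I$ into at most $n+1$ intervals on which $q$ is a polynomial. Map one of them onto $[0,1]$ by an increasing affine map. The constraint at $\eta=0$ bounds all feasible $X_i$ from below, so we can choose $B$ with $X_i\ge-B$.

By Lemmas 3.1 and 3.2, the constraint on this interval holds if and only if there are $W_i\in\mathcal N(X_i)$ with $q-\sum_ip_iW_i\in\mathcal P^+$.

The measures in $\mathcal N(X_i)$ enter linearly, and only through their moments of orders $0,\dots,r$. The moment cone of a compact interval and the cone $\mathcal P^+$ have semidefinite descriptions of size $O(k)$, by Hankel matrices and by the Markov–Lukács theorem [10]. Each pair of a scenario and an interval therefore costs one copy of $\Gamma_k$ and size $O(k)$. ∎

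## 4. An obstruction for small cones and matrix inequalities

Fix integers $M\ge2$ and $r\ge2$. A *kernel* is a real function $\Phi(t,a;s,h)$ of

$$(t,a)\in(0,2)\times(0,1),\qquad (s,h)\in(1,2)\times(0,1/M).$$

Its *rank* is that of the infinite matrix with rows $(t,a)$ and columns $(s,h)$. In the application, rows will be valid inequalities and columns will be feasible points.

Selecting a factorization definably and examining it locally follows Scheiderer [16]. The counting of zeros in Step 4 below is related to the neighborliness arguments of [1, 15].

**Proposition 4.1.** *Let $\Phi$ be a bounded kernel with*

$$\Phi(s-jh,a;s,h)=rjh\,a^{r-1}+(r-1)a^r\qquad(j=0,\dots,M-1).\tag{4.1}$$

*Then $\Phi$ is not a finite sum of terms of the following two types:*

- **(S)** *$\psi^2$, where $\psi$ is a definable kernel of finite rank;*
- **(R)** *$\psi$, where $\psi\ge0$ is a definable kernel of rank at most $2M+1$.*

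*Proof.* Suppose $\Phi=\sum_\iota\Phi_\iota$ is such a sum. Since $0\le\Phi_\iota\le\Phi$, the limits

$$L_\iota(s,h)=\lim_{a\downarrow0}a^{1-r}\,\Phi_\iota(s-h,a;s,h)$$

exist and are finite by (O2). By (4.1), $\sum_\iota L_\iota(s,h)=rh$. We obtain a contradiction by finding $s$ such that $L_\iota(s,h)=O(h^2)$ as $h\downarrow0$ for every $\iota$.

*Step 1: preparation.* Each kernel $\psi$ is bounded. Choosing a basis among its rows gives

$$\psi(t,a;s,h)=\langle u(t,a),v(s,h)\rangle,$$

with $u$ and $v$ definable and $v$ bounded.

Call $T\times(0,h_0)$ a *box* if $T\subset(1,2)$ is an open interval and $0<h_0\le1/M$. Choose a box that minimizes the sum, over all terms, of the dimensions of the spans of $v$ on the box. Restrict $(s,h)$ to it, and project each $u$ onto the corresponding span. For each term we may then assume:

$$\text{the values of } v \text{ on every smaller box span the whole space }\mathbb R^\rho.\tag{4.2}$$

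For type (R) we have $\rho\le2M+1$. We shall shrink $T$ finitely many times, which preserves (4.2).

Fix a term. Put $\kappa=(r-1)/2$ for type (S) and $\kappa=r-1$ for type (R). Define the subspace

$$N(t)=\{z\in\mathbb R^\rho:\ \langle u(t,a),z\rangle=O(a^\kappa)\text{ as }a\downarrow0\}.$$

On $N(t)$, the limit of $a^{-\kappa}\langle u(t,a),z\rangle$ exists and is linear in $z$. Write it as $\langle\lambda(t),z\rangle$ with $\lambda(t)\in N(t)$. Both $N$ and $\lambda$ are definable. From (4.1) we obtain

$$v(s,h)\in N(s-jh)\quad(j=0,\dots,M-1),\qquad \langle\lambda(s),v(s,h)\rangle=0.\tag{4.3}$$

Moreover, $L_\iota(s,h)$ equals $\langle\lambda(s-h),v(s,h)\rangle$ for type (R), and the square of this number for type (S).

Shrink $T$ so that $\dim N(t)$ is constant and $\lambda$ is $C^2$ with bounded derivatives. We consider only pairs $(s,h)$ for which the *node interval* $[s-(M-1)h,s]$ lies in $T$.

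*Step 2: type (S).* By (4.3) and the boundedness of $v$,

$$\langle\lambda(s-h),v(s,h)\rangle=\langle\lambda(s-h)-\lambda(s),v(s,h)\rangle=O(h).$$

Hence $L_\iota(s,h)=O(h^2)$.

*Step 3: type (R) with $N(t)=\mathbb R^\rho$.* The function $t\mapsto\langle\lambda(t),v(s,h)\rangle$ is nonnegative on $T$ and vanishes at $s$. Its derivative at $s$ therefore vanishes. Its second derivative is bounded uniformly in $h$, so $L_\iota(s,h)=O(h^2)$.

*Step 4: type (R) with $N(t)\ne\mathbb R^\rho$.* Now $a^{-\kappa}|u(t,a)|\to\infty$. Put

$$\nu(t)=\lim_{a\downarrow0}\frac{u(t,a)}{|u(t,a)|},\qquad \chi(t)=\langle\nu(t),v\rangle,\qquad v=v(s,h).$$

The unit vector $\nu(t)$ is orthogonal to $N(t)$. Thus $\chi\ge0$ on $T$, and $\chi$ vanishes at the $M$ nodes $s-jh$.

Shrink $T$ so that $\nu$ is $C^{2M+2}$ with bounded derivatives. Then $\chi$ has $2M$ zeros in the node interval, counted with multiplicity.

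After shrinking $T$ again, there is $e\le\rho$ such that $\nu,\dots,\nu^{(e-1)}$ are linearly independent on the closure of $T$, while $\nu^{(e)}$ is a combination of them with bounded continuous coefficients. Every $\chi$ solves the same linear differential equation of order $e$.

Suppose $e\le2M$. By Rolle's theorem, each of $\chi,\dots,\chi^{(e-1)}$ has a zero in the node interval. Let $m$ be the maximum of their absolute values there. The differential equation gives $m\le Chm$. For small $h$ it follows that $m=0$, and hence $\chi=0$ on $T$. Thus $v$ is orthogonal to a fixed vector $\nu(t_0)$ on a whole box, contrary to (4.2).

Consequently $e=\rho=2M+1$. We can write $\lambda(t)=\sum_{i=0}^{2M}\lambda_i(t)\nu^{(i)}(t)$ with bounded continuous $\lambda_i$, and then

$$\langle\lambda(t),v\rangle=\sum_{i=0}^{2M}\lambda_i(t)\chi^{(i)}(t).\tag{4.4}$$

For $i\le2M-2$, the function $\chi^{(i)}$ has at least two zeros in the node interval. On that interval, therefore,

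$$\chi^{(i)}=O(h^2|v|)\qquad(i\le2M-2).\tag{4.5}$$

The divided difference of $\chi$ at the $M$ double nodes is zero. By the Hermite–Genocchi formula, it is a positive multiple of the average of $\chi^{(2M-1)}$ under a probability measure on the node interval with mean $s-(M-1)h/2$. Taylor expansion at $s$ gives

$$\chi^{(2M-1)}(s)=\tfrac{M-1}{2}\,h\,\chi^{(2M)}(s)+O(h^2|v|).\tag{4.6}$$

Since $\nu(s),\dots,\nu^{(2M)}(s)$ is a basis, (4.5) and (4.6) imply $|\chi^{(2M)}(s)|\ge c|v|$ for small $h$, with $c>0$.

Fix $s_0\in T$. By (4.2), there is a sequence $(s,h)\to(s_0,0)$ along which $v\ne0$. Evaluate (4.4) at $t=s$, where it vanishes by (4.3). Dividing by $|v|$ and passing to the limit gives $\lambda_{2M}(s_0)=0$. Hence $\lambda_{2M}=0$ on $T$.

Repeat the argument, now dividing by $h|v|$. Since $M\ge2$, (4.6) gives $\lambda_{2M-1}=0$ on $T$. Finally, (4.4) at $t=s-h$ and (4.5) yield $L_\iota(s,h)=O(h^2)$.

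Any $s$ in the final interval $T$ gives the contradiction. ∎

## 5. Perturbations of the scenarios

Let $2\le M\le r/2$. Let $H_{s,h}\in\mathcal P_{2M-1}$ interpolate $t^r$ and its first derivative at the positive nodes $s-jh$, $j=0,\dots,M-1$. It is the remainder of $t^r$ on division by

$$\Pi(t)=\prod_{j=0}^{M-1}(t-s+jh)^2,$$

so its coefficients are polynomials in $(s,h)$. The kernel

$$\Phi(t,a;s,h)=t^r-H_{s,h}(t)-ra^{r-1}(t-s)+(r-1)a^r\tag{5.1}$$

is bounded and satisfies (4.1).

We also have

$$E_{s,h}(t):=t_+^r-H_{s,h}(t)-(t-s)_+^r\ \ge0\qquad(\forall t\in\mathbb R).\tag{5.2}$$

Indeed, $t_+^r-H_{s,h}(t)$ is $\Pi(t)$ times a divided difference of $t_+^r$ of order $2M\le r$, and is therefore nonnegative. For $t\ge s$, this divided difference is the complete homogeneous polynomial of degree $r-2M$ in $t$ and the nodes. It is at least $t^{r-2M}$, so the product is at least $(t-s)^r$.

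We now show that $\Phi$ is a limit of slack matrices of $K$. One scenario will produce the term $(t-s)_+^r$, and $k$ further scenarios will produce $H_{s,h}$ up to a quadratic error. Label these scenarios $0,1,\dots,k$ and assume, after a translation, that

$$y_1<\dots<y_k<y_0=0 .$$

A common factor in the $p_i$ does not change $K$, so we allow arbitrary positive weights. For $z\in\mathbb R^k$ put

$$S_z(\eta)=\sum_{j=1}^kp_j\big[(\eta-y_j)_+^r-(\eta-z_j)_+^r\big],\qquad P_z(\eta)=\sum_{j=1}^kp_j\big[(\eta-y_j)^r-(\eta-z_j)^r\big].$$

**Lemma 5.1.** *There is $\bar z$ with $y_1<\bar z_1<\dots<\bar z_k<0$ and $P_{\bar z}=0$ such that $S_z\ge\min\{0,P_z\}$ on $\mathbb R$ for all $z$ near $\bar z$.*

*Proof.* For small $\tau\ge0$, solve

$$\dot z_j=\Big(p_j\prod_{i\ne j}(z_i-z_j)\Big)^{-1},\qquad z_j(0)=y_j\qquad(j=1,\dots,k).$$

Along the solution,

$$\frac{d}{d\tau}S_{z(\tau)}(\eta)=r\sum_{j=1}^k\frac{(\eta-z_j)_+^{r-1}}{\prod_{i\ne j}(z_i-z_j)} .$$

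This is the B-spline with knots $z_1,\dots,z_k$. It is positive on $(z_1,z_k)$ and zero elsewhere [3].

Take $\bar z=z(\tau)$ for a small $\tau>0$. Then $\bar z_1>y_1$, and $\bar z_k-y_k$ has the sign $(-1)^r$. With $b=\max\{y_k,\bar z_k\}$, the function $S_{\bar z}$ is positive on $(y_1,b)$ and zero elsewhere. In particular $P_{\bar z}=0$.

Choose $b_1\in(y_1,\bar z_1)$. Choose $b_2<b$ larger than all the other $2k-1$ points $y_j,\bar z_j$ with $1\le j\le k$. For $z$ near $\bar z$ there are three ranges.

- On $(-\infty,b_1]$ the terms containing $z$ vanish, so $S_z\ge0$.
- On $[b_1,b_2]$ we have $S_z>0$ by continuity.
- On $[b_2,\infty)$ the difference $S_z-P_z$ equals $p_k(z_k-\eta)_+^r$ for even $r$, and $p_k(y_k-\eta)_+^r$ for odd $r$. Hence $S_z\ge P_z$. ∎

The polynomials $(\eta-\bar z_j)^{r-1}$ span $\mathcal P_{r-1}$. We can therefore fix a linear map $\Lambda:\mathcal P_{r-1}\to\mathbb R^k$ with

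$$r\sum_{j=1}^kp_j(\Lambda V)_j(\eta-\bar z_j)^{r-1}=V(\eta).\tag{5.3}$$

For small $V$, Taylor's formula gives

$$|P_{\bar z+\Lambda V}(\eta)-V(\eta)|\le C\|V\|^2(1+|\eta|)^{r-2}.\tag{5.4}$$

Here and below, constants depend only on $k$ and on $p_j,y_j$ for $1\le j\le k$. They do not depend on $p_0$.

**Proposition 5.2.** *There is a constant $C_1$ with the following property. Let $0<\varepsilon\le1$, $[0,2\varepsilon]\subset I$ and*

$$\delta:=C_1p_0\,\varepsilon^{\,r+2-4M}\le1 .$$

*Then there are points $X(s,h)\in K$ and affine functions $\ell_{t,a}\ge0$ on $K$ such that*

$$\ell_{t,a}\big(X(s,h)\big)=\Phi(t,a;s,h)+\delta\,(1+t^{2M-2}).\tag{5.5}$$

*Both depend semialgebraically on their indices and on $(\varepsilon,p_0)$.*

*Proof.* Put $\omega(t)=1+t^{2M-2}$ and

$$V(\eta)=p_0\varepsilon^r\big[\delta\,\omega(\eta/\varepsilon)-H_{s,h}(\eta/\varepsilon)\big].$$

Define $X=X(s,h)$ by

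$$X_0=\varepsilon s,\qquad (X_1,\dots,X_k)=z:=\bar z+\Lambda V,$$

and $X_i=y_i$ for all remaining scenarios. Since $V$ has degree at most $2M-1$,

$$\|V\|\le Cp_0\varepsilon^{\,r+1-2M}\le C\delta/C_1 .$$

For large $C_1$, Lemma 5.1 and (5.4) therefore apply, and $z_j>y_1$ for all $j$.

*Feasibility.* The slack of (1.2) at $\eta$ is

$$S_z(\eta)+p_0\big[\eta_+^r-(\eta-\varepsilon s)_+^r\big].$$

It vanishes for $\eta\le y_1$, and the bracket is always nonnegative. By Lemma 5.1, it suffices to prove nonnegativity for $\eta\ge y_1$ with $P_z$ in place of $S_z$.

Put $t=\eta/\varepsilon$. For $\eta\ge y_1$ we have $1+|\eta|\le C(1+t_+)$. By (5.4), the expression with $P_z$ is at least

$$p_0\varepsilon^r\Big[E_{s,h}(t)+\delta\,\omega(t)-Cp_0\varepsilon^{\,r+2-4M}(1+t_+)^{r-2}\Big].\tag{5.6}$$

There is $c>0$ such that

$$E_{s,h}(t)+\delta\,\omega(t)\ge c\,\delta\,(1+t_+)^{r-2}\qquad(\forall t\in\mathbb R).$$

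If $2M=r$, this follows from (5.2) and the form of $\omega$. If $2M<r$, then $H_{s,h}$ has degree at most $r-2$ and $E_{s,h}(t)\ge t^{r-1}-H_{s,h}(t)$ for $t\ge2$. This settles large $t$, and (5.2) with $\omega\ge1$ settles the rest. Hence (5.6) is nonnegative once $C_1\ge C/c$, and $X\in K$.

*Valid inequalities.* For every real $u$ and every $b\ge0$ we have $u_+^r\ge rb^{r-1}u-(r-1)b^r$. Given a row $(t,a)$, put $\eta=\varepsilon t\in I$ and

$$b_0=\varepsilon a,\qquad b_j=\eta-\bar z_j\quad(1\le j\le k),\qquad b_i=(\eta-y_i)_+\quad\text{otherwise}.$$

Then

$$\ell_{t,a}(X)=\frac1{p_0\varepsilon^r}\Big(q(\eta)-\sum_ip_i\big[rb_i^{r-1}(\eta-X_i)-(r-1)b_i^r\big]\Big)$$

is nonnegative on $K$.

Evaluate the parenthesis at $X(s,h)$, scenario by scenario. Scenarios $1,\dots,k$ contribute $P_{\bar z}(\eta)+V(\eta)=V(\eta)$ by (5.3). Scenario $0$ contributes

$$p_0\varepsilon^r\big[t^r-ra^{r-1}(t-s)+(r-1)a^r\big].$$

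The remaining scenarios contribute zero. This proves (5.5). ∎

## 6. Main lower bounds

The error $\delta$ can be sent to zero in two ways. We may let $p_0\to0$. If $k\ge4M$, we may instead keep the instance fixed and let $\varepsilon\to0$. The obstruction needs $M\ge2$, which explains the role of order eight.

**Theorem 6.1.** *Let $\mathcal C$ be a library and let $I$ be an interval, bounded or not. Suppose the benchmark takes values $y_1<\dots<y_k<y_0$, and $[y_0,y_0+\varepsilon_0]\subset I$ for some $\varepsilon_0>0$.*

*(a) Let $k\ge8$. For arbitrary positive probabilities and arbitrary further scenarios, $K$ has no $\mathcal C$-formulation if*

$$\dim\mathcal C<2\lfloor k/4\rfloor+2 .$$

*(b) Let $k\ge5$ and $\dim\mathcal C<2\lceil k/2\rceil$. Give $y_0$ the probability $\pi/(k+\pi)$ and each of $y_1,\dots,y_k$ the probability $1/(k+\pi)$. Then the least size of a $\mathcal C$-formulation of $K\subset\mathbb R^{k+1}$, taken to be infinite if there is none, tends to infinity as $\pi\downarrow0$.*

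*Proof.* Translate so that $y_0=0$. We treat both parts with one parameter $\theta\downarrow0$.

In (a), take $M=\lfloor k/4\rfloor$ and $\theta=\varepsilon$. Then $2\le M\le r/2$ and $r+2-4M\ge1$. Suppose that a formulation exists, and use it for every $\theta$.

In (b), take $M=\lfloor r/2\rfloor\ge2$ and a fixed small $\varepsilon$. Use the weights $p_1=\dots=p_k=1$ and $p_0=\theta=\pi$. Suppose that formulations of size at most $N$ exist for arbitrarily small $\theta$.

Directions of $w$ on which all the maps $A_j$ are constant can be removed. The number of auxiliary variables is then bounded in terms of $N$ and $\mathcal C$, so the formulations fall into finitely many formats with real coefficients. By (O1), one format occurs for all small $\theta$. By (O3), its coefficients can be chosen definably in $\theta$.

In both cases $\dim\mathcal C\le2M+1$, and Proposition 5.2 applies for small $\theta$ with $\delta\to0$. By (O3), select auxiliary variables for the points $X(s,h)$, and multipliers from Lemma 2.1 for the functions $\ell_{t,a}$, definably in all parameters. Then (5.5) becomes

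$$\Phi+\delta\,\omega=c(t,a)+\big\|Z(t,a)^{1/2}A_0(s,h)^{1/2}\big\|_F^2+\sum_{j=1}^J\langle z_j(t,a),A_j(s,h)\rangle .$$

Here the dependence on $\theta$ is suppressed, and $A_j(s,h)$ is the value of $A_j$ at the selected lift of $X(s,h)$.

The first term and the last $J$ terms are nonnegative kernels of rank at most $2M+1$. Every entry of $Z^{1/2}A_0^{1/2}$ is a kernel whose rank is at most the order of $A_0$. All these kernels are bounded uniformly in $\theta$, because the left-hand side is.

By (O2), they converge pointwise as $\theta\downarrow0$. The limits are definable. They obey the same rank bounds, since vanishing of minors is preserved. Thus $\Phi$ is a finite sum of terms of types (S) and (R), contrary to Proposition 4.1. ∎

Theorems 3.3 and 6.1(b) determine the dimension exactly.

**Corollary 6.2.** *Let $k\ge5$ and let $I$ be a compact interval of positive length. Among libraries that give formulations of all sets (1.2) with size bounded by a function of $n$, the least value of $\dim\mathcal C$ is $2\lceil k/2\rceil$.*

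For $k\ge8$, Theorem 6.1(a) excludes every combination of semidefinite, exponential and power cones. It also excludes finitely many expected utility constraints with definable concave utilities, even with auxiliary variables, since these need only three-dimensional cones. As the bound grows with $k$, no single library serves all orders.

## 7. Consequences for empirical approximations

The empirical approximation in [4] assigns probability $1/n$ to each of $n$ independent observations $(\xi_i,Y_i)$. Let $K_n$ be the corresponding set (1.2).

**Corollary 7.1.** *Let $k\ge8$. Assume that $Y$ has no atoms and that $\mathbb P(Y\in\operatorname{int}I)>0$. Almost surely, for all sufficiently large $n$, the set $K_n$ has no $\mathcal C$-formulation with $\dim\mathcal C<2\lfloor k/4\rfloor+2$. For $I=\mathbb R$ this holds for all $n\ge k+1$.*

*Proof.* Almost surely the observations are distinct, and eventually $k+1$ of them lie in the interior of $I$. Apply Theorem 6.1(a) with the largest of these as $y_0$. ∎

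The corollary concerns the dominance constraint in the split variables. For special $G$ and $D$, the feasible set of (1.1) may be simpler. The following example shows that the obstruction can persist with few decision variables and under the regularity assumptions of [4].

**Example 7.2.** Let $k\ge8$, $M=\lfloor k/4\rfloor$ and $I=[0,1]$. Let $Y$ be uniform on $\{-k,\dots,-1,0\}$. Use decisions $x=(x_0,V)\in\mathbb R\times\mathcal P_{2M-1}$, let $D$ be a cube centered at the origin, and put

$$G(x,\xi_0)=x_0,\qquad G(x,\xi_j)=\bar z_j+(\Lambda V)_j\quad(j=1,\dots,k).$$

For suitable vectors $\xi_j$, this has the form $G(x,\xi)=\langle(1,x),\xi\rangle$. Thus $G$ is affine in $x$, and Lipschitz continuous in $\xi$ uniformly on $D$.

Take $x_0=0$ and let $V$ be a small positive constant. By (5.4), the slack on $I$ is $V+O(V^2)>0$. Hence the uniform dominance condition of [4] holds.

The affine image of the feasible set is a subset of $K$ that contains all the points $X(s,h)$ for small $\varepsilon$. The proof of Theorem 6.1(a) applies unchanged to any such subset. Therefore the feasible set has no $\mathcal C$-formulation with $\dim\mathcal C\le2M+1$.

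For this set the bound is exact. It is compact, convex and semialgebraic in $\mathbb R^{2M+1}$, so it is a section of a semialgebraic cone of dimension $2M+2$. For $k=8$ the model has five decision variables and nine equally likely scenarios.

## 8. Conclusions

- On a compact interval, the linear reformulation of second order dominance extends to every higher order with polynomial size, using matrix inequalities and one cone of dimension $2\lceil k/2\rceil$. For $k\ge5$, no library of smaller cones gives any size bound in terms of the number of scenarios.
- For $k\ge8$, every benchmark satisfying the hypothesis of Theorem 6.1 requires a library cone of dimension at least $2\lfloor k/4\rfloor+2$, regardless of the size of the formulation.
- For individual instances, a factor of about two remains between the lower and upper bounds. We have not decided whether every individual instance of order five, six or seven has a semidefinite formulation.
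- The lower bounds concern exact formulations with definable cones. They do not restrict approximations or cutting plane methods, and we do not know whether definability can be dropped.

## References

[1] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM J. Appl. Algebra Geom.* 3 (2019), 128–151.

[2] M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.

[3] H. B. Curry and I. J. Schoenberg, On Pólya frequency functions IV: the fundamental spline functions and their limits, *J. Analyse Math.* 17 (1966), 71–107.

[4] D. Dentcheva and W. Römisch, Stability and sensitivity of stochastic dominance constrained optimization models, *SIAM J. Optim.* 23 (2013), 1672–1688; and Stability, sensitivity and limit theorems of stochastic dominance constrained optimization models, lecture, Charles University Prague, 2013.

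[5] D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM J. Optim.* 14 (2003), 548–566.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[7] Y. Fang and T. Post, Higher-degree stochastic dominance optimality and efficiency, *European J. Oper. Res.* 261 (2017).

[8] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Math. Program.* 175 (2019), 109–118.

[9] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013), 248–264.

[10] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[11] R. Lakshmanan, A. Pichler and M. Kopa, Higher-order stochastic dominance constraints in optimization, arXiv:2501.14565.

[12] J. Luedtke, New formulations for optimization under stochastic dominance constraints, *SIAM J. Optim.* 19 (2008), 1433–1450.

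[13] M. Nishijima, Copositive and completely positive cones over symmetric cones of rank at least 5, arXiv:2602.23725.

[14] T. Post and M. Kopa, Portfolio choice based on third-degree stochastic dominance, *Management Sci.* 63 (2017).

[15] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optim.* 30 (2020), 1033–1047.

[16] C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.* 2 (2018), 26–44.

[17] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996), 1051–1094.

[18] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43 (1991), 441–466.
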